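# Weighing Obese Timed Languages on Unequal Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all events are observed with one precision $\varepsilon$, an obese timed automaton has bandwidth $\approx\alpha/\varepsilon$, where $2^\alpha$ is a computable algebraic number. We ask what happens when each letter $a$ has its own precision $p_a\varepsilon$. Every timed automaton still has a capacity coefficient and an entropy coefficient, and the latter is computable to any accuracy for rational $p_a$. However, for every $\rho>1$, two precisions $\varepsilon$ and $\rho\varepsilon$ can make the coefficients differ, and can give a concatenation a larger capacity coefficient than both its factors. For rational $\rho$, approximating the capacity coefficient of strongly connected trivially timed automata is equivalent to approximating the Shannon capacity of graphs. For every integer $\rho\ge2$ and deterministic one-clock automata on five letters, $2^\alpha$ can be transcendental, and comparing it with an algebraic number is undecidable, even when the two coefficients agree.

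## 1 Introduction

Shannon proposed two combinatorial measures of information. If all messages can be told apart, one counts them, and for a regular set of messages the growth rate is the logarithm of a spectral radius [22, 10]. If some messages can be confused, one looks for a largest set of pairwise distinguishable ones [23]. This leads to the Shannon capacity of a graph, which is much less tame. It is not multiplicative [12, 1], and no algorithm is known to approximate it to arbitrary accuracy (see [8]).

Timed languages [2] observed with a finite precision seem to belong to the second kind. Their *bandwidth* [13] is the $\varepsilon$-capacity or $\varepsilon$-entropy [15] per time unit, for the pseudo-distance of [3]. Asarin, Degorre, Dima and Jacobo Inclán classified timed automata as meager, normal or obese [4], and computed the bandwidth of the meager [5] and obese [6] ones. For obese automata their answer $\alpha/\varepsilon$ is entirely of the first kind:

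1. capacity and entropy yield the same $\alpha$;
2. $\alpha$ is the best time average of the rates of certain components, called *spots*;
3. $2^\alpha$ is algebraic;
4. $2^\alpha$ can be computed exactly, and hence compared with any algebraic number.

These results give all events the same precision. Yet a log, such as that of the planetary robot in [6], may collect events from instruments whose timestamps have different granularities. This suggests the following question.

> *Which of the four properties survive when each letter is observed with its own precision?*

We show that each of them can fail with just two precisions. Both coefficients always exist, and the entropy coefficient retains property 2 and can be approximated (Theorem 1). Properties 1 and 2 fail for capacity at every ratio $\rho>1$ between the precisions, because spots can then simulate arbitrary graphs (Theorem 2). Properties 3 and 4 fail, for both coefficients, at every integer ratio $\rho\ge2$ (Theorem 3).

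The main difficulty is that a spot cannot control its own timing. Its events may be merged or pulled apart at will, which destroys any gadget that relies on the distances between them. Our first construction makes such distortions cost more information than they bring. The second counts their contribution exactly.

We use the squeezing operation and the reduction to spots from [6]. Zero-error codes for particular channels that shift symbols in time were studied in [17, 16]. Several of our ingredients are known in other settings. Covering rates of products are governed by fractional covers [21, 18]. Words with a wildcard symbol have been used to represent graphs since [11]. Sums of $\max(f(w),g(w))$ for rational series $f,g$ also underlie Kiefer's undecidability theorem for the total variation distance of hidden Markov models [14].

Section 2 collects the results we rely on, and Section 3 states the problem. Section 4 contains the constructions and the theorems, and Section 5 lists what remains open. The longer proofs are in the Appendix.

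## 2 Background on timed automata, graphs and series

Logarithms are binary, and $\mathbb L$ is the set of logarithms of positive algebraic numbers. Timed automata (TA) and timed graphs are as in [6]. For a timed language $L$, the set of its words of duration at most $T$ is $L_T$.

**Set automata and squeezing.** A *set automaton* $D$ is a finite automaton whose labels are nonempty subsets of $\Sigma$. Its language is $K(D)$. Its *trivially timed language* $\widetilde D$ consists of the words of $K(D)$ with arbitrary nondecreasing dates. We read a label as a burst of simultaneous events, so a TA needs only one clock to produce $\widetilde D$.

Here a *spot* is a strongly connected set automaton with at least one transition, all of whose states are initial and final.

A word is *squeezed* by cutting it into possibly empty factors and replacing each factor by the union of its labels [6]. We write $\mathcal S_nD\subseteq\mathcal P(\Sigma)^n$ for the set of squeezings of length $n$ of words of $K(D)$.

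**Reduction to spots.** The next lemma restates the abstraction of [6, Sect. 4] and the over- and underapproximation lemmas from its appendix, with the auxiliary heartbeat letter erased. It is used only for Theorem 1. A *stay* of a run is the open time interval spent in a location between two transitions.

**Lemma 1 ([6]).** *From a TA $\mathcal A$ one can compute a finite set $\mathbb D$ of spots and a bounded time-divergent timed graph $\widehat{\mathcal A}$, some of whose locations are marked by spots. For some constant $C$, the following hold.*

- *(S1) A run of $\widehat{\mathcal A}$ of duration at most $T$ has at most $C(T+1)$ transitions.*
- *(S2) For each $w\in L_T(\mathcal A)$ there is a run of $\widehat{\mathcal A}$, placed inside $[0,T]$, with the following properties. Outside two intervals of length at most $1$, each event of $w$ occurs at a transition or inside a marked stay. The events inside a stay marked $D$ form a word of $\widetilde D$.*
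- *(S3) Each run of duration at most $T$ can be placed inside $[0,T+C]$ with the following property. However each stay marked $D$ is filled with a word of $\widetilde D$, some word in the closure of $L_{T+C}(\mathcal A)$ has exactly these events inside the marked stays.*

Closure refers to arbitrarily small changes of dates. In [6] the fillings have prescribed first and last states. Instantaneous paths at both ends of a stay remove this restriction.

For a run $\sigma$, let $\mathbf x(\sigma)\in\mathbb R_{\ge 0}^{\mathbb D}$ give the total time spent under each mark. Let $\Lambda$ be the compact set of all limits of $\mathbf x(\sigma_i)/T_i$, where $T_i\to\infty$ and the run $\sigma_i$, possibly empty, lasts at most $T_i$. For weights $\gamma_D\ge0$, the optimal reward-to-time ratio of $\widehat{\mathcal A}$ is $\max_{\mathbf x\in\Lambda}\sum_D\gamma_Dx_D$. It is computable for rational weights [9].

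**Graphs.** Two vertices *clash* if they are equal or adjacent. In a strong product $\boxtimes$, two tuples clash if they clash in every coordinate. We write $\operatorname{ind}(G)$ and $\omega(G)$ for the independence and clique numbers. The *Shannon capacity* is
$$\Theta(G)=\sup_j\operatorname{ind}(G^{\boxtimes j})^{1/j}=\lim_j\operatorname{ind}(G^{\boxtimes j})^{1/j}.$$

Lovász proved that $\Theta(C_5)=\sqrt5$ [19]. Alon [1] constructed graphs with $\Theta(G),\Theta(\overline G)\le t$ for which the disjoint union of $G$ and its complement $\overline G$ has capacity superpolynomial in $t$. That capacity is at most $2\#V(G)$, so some graph satisfies
$$\#V(G)>\max\bigl(\Theta(G),\Theta(\overline G)\bigr)^2.\tag{1}$$

**Rational series.** A function $P:\Gamma^*\to\mathbb Z$ is *rational* if a $\mathbb Z$-weighted automaton computes it. Rational functions of words are effectively closed under sums and pointwise products. On nonempty words, each is effectively a difference $f-g$, where $f$ and $g$ count the accepting paths of two finite automata with parallel transitions allowed [7].

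We also use Mahler's theorem [20]: $\sum_{i\ge0}y^{2^i}$ is transcendental for every algebraic $y\in(0,1)$.

## 3 Bandwidth with unequal precisions and the main problem

**Pseudo-distance.** Let $w_a$ be the set of dates at which the letter $a$ occurs in $w$. Let $d_H$ be the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$ and value $\infty$ if exactly one set is empty.

**Definition 1.** A *profile* is a family $p=(p_a)_{a\in\Sigma}$ of positive reals. It defines the pseudo-distance
$$d_p(w,v)=\max_{a\in\Sigma}\ d_H(w_a,v_a)/p_a .$$

Thus $d_p(w,v)\le\varepsilon$ means that each occurrence of a letter $a$ in either word is matched in the other within time $p_a\varepsilon$. The constant profile $1$ gives the pseudo-distance of [6]. We put $\bar p=\max_ap_a$.

**Capacity and entropy.** Let $\mathcal M_\varepsilon(X)$ be the largest size of a subset of $X$ with pairwise distances greater than $\varepsilon$. Let $\mathcal N_\varepsilon(X)$ be the least number of closed balls of radius $\varepsilon$, centered at arbitrary timed words, that cover $X$. The two bandwidths are
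$$\mathcal{BC}_\varepsilon(L)=\limsup_{T\to\infty}\frac{\log\mathcal M_\varepsilon(L_T)}T,\qquad \mathcal{BH}_\varepsilon(L)=\limsup_{T\to\infty}\frac{\log\mathcal N_\varepsilon(L_T)}T .$$

**Main Problem.** *Given a TA with language $L$ and a profile, determine its capacity weight and its entropy weight*
$$\alpha_{\mathcal C}(L)=\lim_{\varepsilon\to0}\varepsilon\,\mathcal{BC}_\varepsilon(L),\qquad \alpha_{\mathcal H}(L)=\lim_{\varepsilon\to0}\varepsilon\,\mathcal{BH}_{\varepsilon/2}(L).$$

Always $\alpha_{\mathcal C}\le\alpha_{\mathcal H}$. Both weights decrease when $p$ increases, and multiplying $p$ by $t$ divides them by $t$. Hence they lie between $\alpha/\bar p$ and $\alpha/\min_ap_a$, where $\alpha$ is the coefficient of [6]. In particular, they are positive exactly for obese automata.

## 4 Weights of obese automata

### 4.1 Trivially timed languages

A trivially timed language is invariant under dilation of time, so its weights are simply $\mathcal{BC}_1$ and $\mathcal{BH}_{1/2}$. For integer profiles they have a discrete description.

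**Definition 2.** Let $p$ be an integer profile. Number the positions of words in $\mathcal P(\Sigma)^n$ from $0$.

- Two words *clash* if each occurrence of a letter $a$ in either word has an occurrence of $a$ in the other at distance less than $p_a$.
- An *$a$-interval* is a set of $p_a$ consecutive nonnegative integers. A *box* specifies a finite set of $a$-intervals for each letter $a$.
- A word *fits* a box if, for every $a$, each occurrence of $a$ lies in one of the $a$-intervals, and each of these intervals contains an occurrence of $a$.

Let $G_n(D)$ be the clash graph on $\mathcal S_nD$, and let $m_n(D)=\operatorname{ind}(G_n(D))$. Let $b_n(D)$ be the least number of boxes such that every word of $\mathcal S_nD$ fits one of them.

Two words that fit one box clash, so $m_n\le b_n$.

**Lemma 2.** *For an integer profile and any set automaton $D$,*
$$\alpha_{\mathcal C}(\widetilde D)=\limsup_n\tfrac1n\log m_n(D),\qquad\alpha_{\mathcal H}(\widetilde D)=\limsup_n\tfrac1n\log b_n(D).$$

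For $p\equiv1$, clashing is equality, and we recover the growth rate of the squeezed language used in [6].

**Example.** Take one state with the labels $\{a\}$ and $\{a,c\}$. For $p\equiv1$ the weight is $\log3$. For $p_a=1$ and $p_c=2$, each maximal run of $t$ positions containing $a$ contributes a factor $2^{\lceil t/2\rceil}$ to both $m_n$ and $b_n$. Both weights are therefore $-\log z$, where
$$\frac{2z+2z^2}{1-2z^2}\cdot\frac z{1-z}=1.$$
This gives $\log\frac{1+\sqrt{17}}2\approx1.357$.

For spots, a single length $n$ determines the weights up to a known error.

**Proposition 3.** *Let $D$ be a spot and $p$ an integer profile. Put $\delta_n=\bigl(2\bar p\,\#\Sigma+\log(1+n\#\Sigma)\bigr)/n$. For all $n\ge1$,*
$$0\le\tfrac1n\log\Theta(G_n(D))-\alpha_{\mathcal C}(\widetilde D)\le\delta_n,\qquad 0\le\tfrac1n\log b_n(D)-\alpha_{\mathcal H}(\widetilde D)\le\delta_n .$$

### 4.2 Arbitrary timed automata

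**Theorem 1.** *For every TA $\mathcal A$ and every profile, both weights exist, and*
$$\alpha_{\mathcal H}(L(\mathcal A))=\max_{\mathbf x\in\Lambda}\sum_{D\in\mathbb D}x_D\,\alpha_{\mathcal H}(\widetilde D).$$
*Given $\mathcal A$ and a rational profile, this number can be computed to any prescribed accuracy.*

Proposition 3 and Theorem 1 are proved together in Appendix A. The next subsection shows that the analogous formula for $\alpha_{\mathcal C}$ is false.

### 4.3 Simulating graphs by spots

From now on the profile takes two values. *Fine* letters have precision $1$ and *coarse* letters have precision $\rho>1$. In this subsection $\rho$ is any real number greater than $1$. Put $k=\lceil\rho\rceil$ and $\ell=2k$, and fix an integer $q\ge1$ with $k-1+1/q\le\rho$.

**Construction 1.** Let $G$ be a graph on an ordered set $V$ with at least two elements, and let $N\ge1$.

The coarse letters are $c_{e,j}$, where $e$ is a two-element subset of $V$ and $1\le j\le N$. Let $\lambda$ be their number, and put $M=\lambda(1+2\ell q)$. The fine letters form two disjoint sets $\Sigma_0,\Sigma_1$ of size $M$.

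The spot $D(G,N)$ reads a succession of *periods*. At the start of each period it chooses and stores a *content* $\mathbf u\in V^N$. It then reads labels $A_0,\dots,A_{\ell-1}$, where $A_i$ is said to have *phase* $i$.

- The label $A_i$ contains an arbitrary subset of $\Sigma_{i\bmod2}$, called its *payload*, and all the fine letters of the other set.
- For each non-edge $e=\{v<v'\}$ of $G$ and each $j$, the letter $c_{e,j}$ occurs exactly once in the period. It lies in $A_0$ if $u_j=v$, in $A_k$ if $u_j=v'$, and in $A_1$ otherwise. No other coarse letters occur.

When labels are about one time unit apart, phases $0$ and $k$ can be distinguished by a coarse letter, while phase $1$ is confused with both. The payloads are large enough to make any other spacing unprofitable, up to an error independent of $G$ and $N$.

**Lemma 4.** *Let $D=D(G,N)$ and $D'=D(\overline G,N)$. Let $E$ be a set automaton with $K(E)=K(D)K(D')$. Then*
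$$0\le\alpha_{\mathcal C}(\widetilde D)-M-\frac N\ell\log\Theta(G)\le\log(\ell q+2),\tag2$$
$$\alpha_{\mathcal H}(\widetilde D)\ge M+\frac N\ell\log\frac{\#V}{\omega(G)},\qquad\alpha_{\mathcal C}(\widetilde E)\ge M+\frac N{2\ell}\log\#V.\tag3$$

**Theorem 2.** *Fix a real $\rho>1$. Consider arbitrary finite alphabets, with profiles taking values in $\{1,\rho\}$.*

1. *Some spot $D$ has $\alpha_{\mathcal C}(\widetilde D)<\alpha_{\mathcal H}(\widetilde D)$.*
2. *There are spots $D,D'$ such that the trivially timed language of $K(D)K(D')$ has capacity weight greater than both $\alpha_{\mathcal C}(\widetilde D)$ and $\alpha_{\mathcal C}(\widetilde{D'})$.*
3. *If $\rho$ is rational, an algorithm approximating the capacity weights of spots to any prescribed accuracy exists if and only if one exists for the Shannon capacity of graphs.*

*Proof.* For the first claim take $G=C_5$. By (2) and (3),
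$$\alpha_{\mathcal H}-\alpha_{\mathcal C}\ge\frac N\ell\log\frac{\sqrt5}2-\log(\ell q+2),$$
which is positive for large $N$.

For the second, take $G$ satisfying (1) and $N$ large. Compare the last bound in (3) with (2) applied to $G$ and to $\overline G$.

For the third, (2) recovers $\log\Theta(G)$ from $\alpha_{\mathcal C}(\widetilde D)$ with error $O(1/N)$. Conversely, after scaling the profile to integers, Proposition 3 recovers $\alpha_{\mathcal C}(\widetilde D)$ from $\Theta(G_n(D))$ with error $O(\delta_n)$. ∎

By the second claim, an automaton can be heavier than each of its components. No time average of their capacity weights can then give its own.

### 4.4 Transcendence and undecidability

Now let $\rho\ge2$ be an integer, and put $r=\rho-1$. We use three fine letters $\mathtt a,\mathtt b,\mathtt s$ and two coarse letters $\mathtt c,\mathtt d$. A *cell* is a subset of this alphabet. The *pattern* of a word of cells is the sequence of their fine parts.

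A *block* is a factor that lies strictly between two cells with fine part exactly $\{\mathtt s\}$, and whose own cells have fine parts in $\{\emptyset,\{\mathtt a\},\{\mathtt b\}\}$, not all empty. Blocks are pairwise disjoint and are determined by the pattern.

**Construction 2.** For $u\in\{0,1,*\}^+$, the word $\operatorname{enc}(u)$ begins with $r$ padding cells. For each symbol of $u$, it then has a *gadget* of $2r+1$ cells followed by $r$ padding cells. The fine parts of all these cells are alternately $\{\mathtt a\}$ and $\{\mathtt b\}$, starting with $\{\mathtt a\}$. Coarse letters occur only in gadgets, as follows.

| symbol | first cell | middle cell | last cell |
|---|---|---|---|
| $0$ | $\mathtt c$ | | $\mathtt d$ |
| $1$ | $\mathtt d$ | | $\mathtt c$ |
| $*$ | | $\mathtt c,\mathtt d$ | |

For a regular $R\subseteq\{0,1,*\}^+$, let $K_R$ consist of the words of cells in which every block, once its empty cells are deleted, belongs to $\operatorname{enc}(R)$.

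The language $K_R$ is effectively regular. Outside blocks it imposes no constraint, so merging two nonempty cells of a block simply removes the constraint on that block.

**Lemma 5.** *$K_R$ is closed under squeezing.*

Let $D_R$ be a set automaton for the words of $K_R$ without empty cells. By Lemma 5, $\mathcal S_nD_R$ is the set of words of length $n$ in $K_R$.

Let $\mathcal A_R$ accept the timed words whose sequence of sets of simultaneous events lies in $K_R$. This is a deterministic TA with one clock, reset at every event. It accumulates the current set while the delay is zero, and passes it to a deterministic automaton for $K_R$ when the delay is positive. By Lemma 5, the languages $L(\mathcal A_R)$ and $\widetilde D_R$ realize the same families $(w_a)_a$. They therefore have the same weights.

**Construction 3.** Let $P:\Gamma^*\to\mathbb Z$ be rational. On nonempty words write $1-P^2=f-g$, where $f$ and $g$ count the accepting paths of two finite automata. Adding $1$ to both, assume $f,g\ge1$.

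Give the letters of $\Gamma$ and the transitions of both automata distinct binary codes $\langle\cdot\rangle$ of a common length $\kappa$. The regular language $R(P)$ contains
$$\prod_{i=1}^j\langle w_i\rangle\,\langle e_i\rangle\,{*^\kappa}\qquad\text{or}\qquad\prod_{i=1}^j\langle w_i\rangle\,{*^\kappa}\,\langle e_i\rangle$$
for each accepting path $e_1\dots e_j$ on a nonempty word $w_1\dots w_j$. The first form is used for the first automaton, and the second form for the second.

In an undistorted block, the $f(w)$ words of the first form clash with all $g(w)$ words of the second. Together they count as $\max(f(w),g(w))$. This equals $g(w)+1$ if $P(w)=0$, and $g(w)$ otherwise. The weights therefore detect the series
$$\zeta_P(y)=\sum_{w\in\Gamma^+,\ P(w)=0}y^{|w|}.$$

**Proposition 6.** *From $P$ one can compute $Z,I_0,h,Y\in\mathbb Q(z)$ with the following properties. On some interval $(0,z_*)$ these functions are finite and positive, $Y<1$, and $ZI_0$ increases strictly from $0$ to $\infty$. Both weights of $\mathcal A_{R(P)}$ equal $-\log z_0$, where $z_0$ is the unique solution in $(0,z_*)$ of*
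$$Z(z)\bigl(I_0(z)+h(z)\,\zeta_P(Y(z))\bigr)=1.\tag4$$

**Theorem 3.** *Fix an integer $\rho\ge2$ and five letters with precisions $1,1,1,\rho,\rho$. There is an effective family of deterministic one-clock obese TA, each satisfying $\alpha_{\mathcal C}=\alpha_{\mathcal H}=:\alpha$, with the following properties.*

1. *Given a member and $\beta\in\mathbb L$, it is undecidable whether $\alpha>\beta$, and also whether $\alpha=\beta$.*
2. *For some member, $2^\alpha$ is transcendental.*

*Proof.* The family consists of the automata $\mathcal A_{R(P)}$.

Let $z_1$ be the least positive root of $ZI_0=1$. It is an algebraic number computable from $P$. Put $\beta=-\log z_1$. By (4), $\alpha=\beta$ if $P$ vanishes on no nonempty word, and $\alpha>\beta$ otherwise.

Take an instance $\varphi,\psi:\Gamma^*\to\{1,2\}^*$ of Post's correspondence problem. Let $P(w)$ be the difference between the base-3 values of $\varphi(w)$ and $\psi(w)$. This function is rational, and its nonempty zeros are exactly the solutions. The first claim follows.

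For the second, let $\Gamma=\{0,1\}$. Put $P(0^i1^j)=i+j-2^i$, and $P=1$ outside $0^*1^*$. This function is rational, and $\zeta_P(y)=\sum_{i\ge0}y^{2^i}$. If $z_0$ were algebraic, then $Y(z_0)\in(0,1)$ would be algebraic, and by (4) so would $\zeta_P(Y(z_0))$. This contradicts Mahler's theorem. ∎

## 5 Conclusions

The exact algebraic theory of obese automata depends on all letters sharing one precision. With rational unequal precisions, the entropy weight, which governs compression, can still be approximated by the reward-to-time method. The capacity weight, which governs error-free transmission, is at least as hard to approximate as the Shannon capacity.

We have not proved Theorem 3 for non-integer ratios. Our exact count needs fine letters to have no tolerance in the discrete model, and we do not know the weights of even the one-state example for $\rho=3/2$. We also leave open whether an oracle for the Shannon capacity suffices to approximate $\alpha_{\mathcal C}$ for arbitrary TA, as it does for spots.

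## A Proofs on existence and approximation

### A.1 Proof of Lemma 2

Let $X=\widetilde D_{n-1/2}$. We show that $\mathcal M_1(X)=m_n$ and $\mathcal N_{1/2}(X)=b_n$. The lemma then follows by monotonicity in the duration.

**Upper bounds.** Map $w\in X$ to the word of $\mathcal S_nD$ whose $i$-th position collects the letters occurring in $[i,i+1)$.

If the images of two timed words clash, matching occurrences of $a$ are less than $p_a$ apart in time. The timed words are then at distance at most $1$, so $\mathcal M_1(X)\le m_n$.

Given a box, form a timed word with an $a$ at date $i+p_a/2$ for each of its $a$-intervals $\{i,\dots,i+p_a-1\}$. This word is within $1/2$ of every timed word whose image fits the box. Hence $\mathcal N_{1/2}(X)\le b_n$.

**Lower bounds.** Fix a small $\eta>0$. *Realize* each $W\in\mathcal S_nD$ by choosing a factorized word that squeezes to $W$, and firing its $i$-th factor at date $i(1+\eta)$.

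Words that do not clash have realizations at distance at least $1+\eta$. Hence $\mathcal M_1(X)\ge m_n$.

Consider a ball of radius $1/2$ that contains some realization. For each $a$ at date $\tau$ in its center, the interval $[\tau-p_a/2,\tau+p_a/2]$ contains at most $p_a$ of the dates $i(1+\eta)$. Extend their indices to an $a$-interval. Every word whose realization is in the ball fits the resulting box. Hence $\mathcal N_{1/2}(X)\ge b_n$. ∎

### A.2 Proof of Proposition 3 and Theorem 1

First let $p$ be an integer profile, and fix $n$. Constants in $O(\cdot)$ may depend on $\mathcal A$, $p$ and $n$, but not on $\varepsilon$ or $T$.

**Auxiliary quantities.** Let $b_n^*(D)$ be the largest total mass of a nonnegative weighting of $\mathcal S_nD$ in which the words fitting any one box have mass at most $1$. By linear programming duality, this is the fractional covering number. A cover of a set of size $s$ can be chosen within a factor $1+\ln s$ of the fractional optimum [18]. Thus
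$$b_n(D)\le(1+n\#\Sigma)\,b_n^*(D).\tag5$$

For $\mathbf k\in\mathbb N^{\mathbb D}$, put
$$\iota(\mathbf k)=\log\operatorname{ind}\bigl(\boxtimes_DG_n(D)^{\boxtimes k_D}\bigr).$$
This function is superadditive and monotone. It grows by at most $n\#\Sigma$ when one coordinate grows by $1$. By Fekete's lemma, $F_n(\mathbf x)=\lim_j\iota(\lfloor j\mathbf x\rfloor)/j$ exists. The function $F_n$ is monotone, positively homogeneous and Lipschitz, and $\iota(\mathbf k)\le F_n(\mathbf k)$.

Define
$$\Phi_n=\max_\Lambda F_n,\qquad\Psi_n=\max_{\mathbf x\in\Lambda}\sum_Dx_D\log b_n(D),$$
and define $\Psi_n^*$ in the same way from $b_n^*$. Both $\Phi_n$ and $\Psi_n$ are at most $n\#\Sigma$. For $L=L(\mathcal A)$ and $\varepsilon\to0$, we prove
$$\frac{\Phi_n}{n+2\bar p}-o(1)\le\varepsilon\,\mathcal{BC}_\varepsilon(L)\le\frac{\Phi_n}n+o(1),\tag6$$
$$\frac{\Psi_n^*}{n+2\bar p}-o(1)\le\varepsilon\,\mathcal{BH}_{\varepsilon/2}(L)\le\frac{\Psi_n}n+o(1).\tag7$$

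**Upper bounds.** Fix a small $\varepsilon$ and let $T$ be large. Cut time into half-open *windows* of length $n\varepsilon$, each made of $n$ slots of length $\varepsilon$. For $w\in L_T$, choose a run $\sigma$ as in (S2).

Call a window *exceptional* if it contains a transition or an endpoint of $\sigma$, or meets one of the two intervals in (S2). By (S1), there are $O(T)$ such windows. Every other window either lies inside a stay marked $D$, and has *type* $D$, or contains no event. Adjacent non-exceptional windows are of the same kind.

Record the exceptional windows, the set of letters in each of their slots, and the kinds of the other windows. This divides $L_T$ into $2^{O(T\log(1/\varepsilon))}$ classes.

Fix a class, and let it have $k_D$ windows of type $D$. Collecting letters slot by slot turns each such window into a word of $\mathcal S_nD$. As in A.1, two members of the class whose tuples clash in every coordinate are at distance at most $\varepsilon$. Likewise, a choice of one box per coordinate, together with the record, determines a ball of radius $\varepsilon/2$ containing all members whose coordinates fit these boxes.

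The class therefore contains at most $2^{\iota(\mathbf k)}$ separated words, and is covered by $\prod_Db_n(D)^{k_D}$ balls. We have $\mathbf k\le\mathbf x(\sigma)/(n\varepsilon)$. By compactness, the distance from $\mathbf x(\sigma)/T$ to $\Lambda$ tends to $0$ uniformly as $T\to\infty$. This proves both upper bounds, with error $O(\varepsilon\log(1/\varepsilon))$.

**Lower bounds.** Let $\mathbf x\in\Lambda$, and take runs $\sigma$ of duration at most $T$ with $\mathbf x(\sigma)/T\to\mathbf x$ along a sequence $T\to\infty$. Place them as in (S3), and fix $\varepsilon'>\varepsilon$.

Pack each marked stay with consecutive *segments* of length $(n+2\bar p)\varepsilon'$. By (S1), the number $k_D$ of segments marked $D$ satisfies
$$k_D\ge\frac{x_D(\sigma)}{(n+2\bar p)\varepsilon'}-O(T).$$

In a segment marked $D$ and starting at $s$, realize any chosen word of $\mathcal S_nD$ at the *sampling dates* $s+(\bar p+i)\varepsilon'$, for $0\le i<n$. Join successive segments of a stay by a path of $D$ fired at their common endpoint. Such a path exists by strong connectivity.

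By (S3), each tuple of choices yields a word in the closure of $L_{T+C}$. In that word, all events other than those chosen for a given segment are at least $\bar p\varepsilon'$ away from its sampling dates.

Tuples that do not clash therefore yield words at distance at least $\varepsilon'$. After a small perturbation into $L_{T+C}$, we obtain $\log\mathcal M_\varepsilon(L_{T+C})\ge\iota(\mathbf k)$.

Now take a ball of radius $\varepsilon/2$, and a segment. Consider the events $(a,\tau)$ of the center for which $[\tau-p_a\varepsilon/2,\tau+p_a\varepsilon/2]$ contains a sampling date of this segment. They define a box as in A.1. If one of our words is in the ball, its occurrence of $a$ matching such a $\tau$ is within $p_a\varepsilon<\bar p\varepsilon'$ of a sampling date. It thus belongs to this segment. Hence the word chosen for the segment fits the box.

Give the tuples the product of the optimal weightings that define the $b_n^*(D)$. Each ball then holds mass at most $1$. A finite union of closed balls covering $L_{T+C}$ also covers its closure, so
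$$\mathcal N_{\varepsilon/2}(L_{T+C})\ge\prod_Db_n^*(D)^{k_D}.$$
Letting $T\to\infty$ and then $\varepsilon'\downarrow\varepsilon$ proves both lower bounds, with error $O(\varepsilon)$.

**Conclusion.** By (5), the lower and upper bounds in each of (6) and (7) differ by at most $\delta_n+o(1)$. Since $\delta_n\to0$, both weights exist.

The argument used only (S1)–(S3). For $L=\widetilde D$ with $D$ a spot, these hold with runs consisting of a single stay. Then $\Lambda=[0,1]$, $\Phi_n=\log\Theta(G_n(D))$ and $\Psi_n=\log b_n(D)$. This proves Proposition 3.

In particular, $\frac1n\log b_n(D)\to\alpha_{\mathcal H}(\widetilde D)$. Letting $n\to\infty$ in (7) gives the formula of Theorem 1. Its right-hand side is $1$-Lipschitz in the weights of the spots for the maximum norm. The numbers $b_n(D)$ are computable, so Proposition 3 and [9] give an approximation algorithm.

Rational profiles reduce to integer ones by scaling. For a real profile, choose a rational $p'$ with $p'\le p\le(1+\eta)p'$. Then $d_{p'}/(1+\eta)\le d_p\le d_{p'}$. The lower and upper limits defining each weight for $p$ are thus within a factor $1+\eta$ of that weight for $p'$. Letting $\eta\to0$ gives existence and the formula for $p$. ∎

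## B Proof of Lemma 4

### B.1 Lower bounds

Consider words of $j$ complete periods, with the $i$-th label fired at date $i(1+\eta)$. Choose $\eta>0$ small enough that they last at most $\ell j$. There are $2^{M\ell j}$ sequences of payloads. Words with different payloads are at distance greater than $1$.

Suppose the contents of two words do not clash in $G^{\boxtimes Nj}$. In some period, some coarse letter has phase $0$ in one word and phase $k$ in the other. In the latter word, every occurrence of that letter is at least $k$ steps from the occurrence at phase $0$, because $\ell=2k$. Since $k(1+\eta)>\rho$, the words are at distance greater than $1$.

We thus obtain $2^{M\ell j}\operatorname{ind}(G^{\boxtimes Nj})$ separated words. This proves the lower bound in (2).

A ball of radius $1/2$ contains only words with one payload sequence and pairwise clashing contents. There are at most $\omega(G)^{Nj}$ such contents, out of $(\#V)^{Nj}$. This proves the first bound in (3).

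For $E$, use $j$ periods of $D$ followed by $j$ periods of $D'$, with the same sequence of contents in both halves and arbitrary payloads. Two distinct vertices are nonadjacent in $G$ or in $\overline G$. All $2^{2M\ell j}(\#V)^{Nj}$ resulting words are therefore separated. This proves the second bound in (3).

### B.2 Upper bound

Take $T<n$ and cut $[0,n)$ into half-open unit slots. Fix a path of $D$ for each word of $\widetilde D_T$.

The *skeleton* of a word tells whether each slot contains zero, one or several transitions. For a *single* slot, containing one transition at date $t$, it also gives the phase and the *offset* $\lfloor q(t-\lfloor t\rfloor)\rfloor$. There are at most $(\ell q+2)^n$ skeletons. Fix one.

A *descent* is a pair of adjacent single slots in which the second offset is smaller than the first. A slot is *good* if it is single and belongs to no descent. Let $B$ be the number of other slots.

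The good slots form at most $B+1$ maximal runs. Along a run the offsets are nondecreasing, so each run splits into at most $q$ stretches of constant offset. A *tight period* consists of $\ell$ consecutive slots of one stretch, with phases $0,\dots,\ell-1$. Phases are consecutive along a stretch, so fewer than $2\ell$ of its slots lie outside tight periods. In total, at most $B+2\ell q(B+1)$ slots lie outside tight periods.

Record the payload of each good slot, and the set of coarse letters of each slot outside tight periods. By the choice of $M$, the number of bits recorded is at most
$$M(n-B)+\lambda\bigl(B+2\ell q(B+1)\bigr)=Mn+2\ell q\lambda .$$

Take two words with this skeleton and the same record, whose contents clash in every tight period. We check that their distance is at most $1$.

- In a good slot, they have the same fine letters.
- Any two consecutive labels together contain all fine letters. So in a slot with several transitions, both words contain all fine letters.
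- In a descent, both words again contain all fine letters. Any two dates compatible with the two recorded offsets are less than $1$ apart.
- Outside tight periods, the words have the same coarse letters in each slot.
- In a tight period, each coarse letter that is used occurs once in each word. Since the contents clash, its two phases are not $0$ and $k$, and so differ by at most $k-1$. The offsets agree, so the dates differ by less than $k-1+1/q\le\rho$.

There are at most $n/\ell$ tight periods. Hence a separated set contains at most $\Theta(G)^{Nn/\ell}$ words with a given skeleton and record. We conclude that
$$\mathcal M_1(\widetilde D_T)\le(\ell q+2)^n\,2^{Mn+2\ell q\lambda}\,\Theta(G)^{Nn/\ell},$$
which proves the upper bound in (2). ∎

## C Proofs on integer ratios

### C.1 Proof of Lemma 5

Let $W'$ be a squeezing of $W\in K_R$, and let $U'$ be a block of $W'$. The block and its two delimiting cells come from a factor $V_1UV_2$ of $W$, where $U$ squeezes to $U'$. The cells of $V_1$ and $V_2$ have fine parts $\emptyset$ or $\{\mathtt s\}$.

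The factor between the last $\mathtt s$ of $V_1$ and the first $\mathtt s$ of $V_2$ is a block of $W$. Its nonempty cells therefore have alternating fine parts $\{\mathtt a\},\{\mathtt b\}$. In particular, its cells within $V_1$ and $V_2$ are empty.

No two nonempty cells of $U$ have been merged, since this would put the fine part $\{\mathtt a,\mathtt b\}$ into $U'$. Thus $U'$ and this block of $W$ coincide once empty cells are deleted. Hence $W'\in K_R$. ∎

### C.2 Proof of Proposition 6

Let $R=R(P)$. We compute $m_n$ and $b_n$ for $D_R$, and then apply Lemma 2.

**Splitting into parts.** Fine letters have precision $1$, so words with different patterns neither clash nor fit a common box. Fix the pattern of some word of $K_R$. Its *parts* are its blocks and its *zones*, which are the maximal intervals outside blocks.

The coarse letters of different parts are chosen independently. Because of the padding, coarse letters in different zones or gadgets are at least $\rho$ positions apart. Two words with this pattern therefore clash exactly when they clash in each zone and each gadget.

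Say that a part has *value* $v$ if it admits $v$ pairwise non-clashing choices of coarse letters, and all its choices are covered by $v$ boxes. We show that each part has a value. Taking products of the choices and unions of the boxes, it follows that the pattern contributes the product of the values to both $m_n$ and $b_n$.

**Zones.** A zone of $t$ cells has value $4^{\lceil t/\rho\rceil}$. For the choices, use coarse letters only in every $\rho$-th cell. For the boxes, cover the zone by $\lceil t/\rho\rceil$ consecutive intervals of $\rho$ positions, and specify which of them contain $\mathtt c$ and which contain $\mathtt d$.

**Blocks.** A block encodes a word of $R$ with $3\kappa j$ symbols, where $j$ is determined by the pattern. Call a gadget *stretched* if an empty cell lies between its first and last cells.

The symbols $0$ and $1$ never clash, since their occurrences of $\mathtt c$ are at least $2r\ge\rho$ apart.

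Compare $*$ with $0$ or $1$. In an unstretched gadget, the two occurrences of each coarse letter are exactly $r$ apart, and so lie in one interval of $\rho$ positions. In a stretched gadget, the middle cell is at least $\rho$ from one of the ends. Both $0$ and $1$ have a coarse letter at that end, so there is no clash.

It follows that words of $R$ for different $w\in\Gamma^j$ do not clash, and neither do distinct words of the same form.

Call the block *tight* if none of the $2\kappa j$ gadgets outside the codes $\langle w_i\rangle$ is stretched. Two words of different forms have exactly one $*$ between them at each of these gadgets. So if the block is not tight, no two distinct choices clash, and its value is
$$\sum_{|w|=j}\bigl(f(w)+g(w)\bigr).$$

If the block is tight, any two words of different forms for the same $w$ fit a common box. For each $w$, pair off as many of them as possible. This covers the choices with $\max(f(w),g(w))$ boxes, and the larger of the two families is pairwise non-clashing. The value is therefore
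$$\sum_{|w|=j}\max\bigl(f(w),g(w)\bigr).$$

**The series of blocks.** A block has $t=r+3\kappa j(3r+1)$ nonempty cells, and $t+1$ gaps in which empty cells can be inserted. Tightness forbids insertions in exactly $4r\kappa j$ of these gaps. Put
$$h=\frac{z^r}{(1-z)^{r+1}},\qquad X=\Bigl(\frac z{1-z}\Bigr)^{3\kappa(3r+1)},\qquad Y=X\,(1-z)^{4r\kappa}.$$
Counted by length, the block patterns for a given $j$ have generating function $hX^j$, and the tight ones have $hY^j$. Weighted by their values, block patterns thus have generating function
$$I=h\sum_{w\in\Gamma^+}\Bigl[\bigl(f(w)+g(w)\bigr)\bigl(X^{|w|}-Y^{|w|}\bigr)+\max\bigl(f(w),g(w)\bigr)Y^{|w|}\Bigr].$$

Recall that $\max(f,g)$ exceeds $g$ by $1$ at the zeros of $P$, and equals $g$ elsewhere. Hence $I=I_0+h\,\zeta_P(Y)$, where
$$I_0=h\sum_{w\in\Gamma^+}\Bigl[\bigl(f(w)+g(w)\bigr)\bigl(X^{|w|}-Y^{|w|}\bigr)+g(w)Y^{|w|}\Bigr].$$

The sums of $f$ and of $g$ over $\Gamma^j$ satisfy computable linear recurrences in $j$. So $I_0$ is a computable rational function. As a power series it is nonzero, with nonnegative coefficients and no constant term.

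The language $R$ has at most $3^{3\kappa j}$ words of length $3\kappa j$. For $0<z\le1/7$ we have $0<Y\le X\le6^{-12\kappa}$. Hence $I$ and $I_0$ converge on this interval.

**The series of zones.** Let $Z$ be the sum of $4^{\lceil t/\rho\rceil}z^t$ over the block-free patterns that begin and end with $\{\mathtt s\}$, where $t\ge1$ is the length. These patterns form a regular language, so $Z$ is a computable rational function. Let $z_*$ be its radius of convergence.

At least $7^t-3^t$ of these patterns have length $t+2$, so $z_*\le1/7$. Since $Z$ is rational with nonnegative coefficients, $Z(z)\to\infty$ as $z\uparrow z_*$.

Let $Z_0$, $Z_1$ and $Z_2$ be the analogous series for block-free patterns that are, respectively, unrestricted, end with $\{\mathtt s\}$, and begin with $\{\mathtt s\}$. Any block-free pattern $U$ extends to the pattern $\{\mathtt s\}\{\mathtt a,\mathtt b\}\,U\,\{\mathtt a,\mathtt b\}\{\mathtt s\}$, which is counted by $Z$. These three series therefore converge on $(0,z_*)$.

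**Conclusion.** A pattern decomposes uniquely into alternating zones and blocks. Hence
$$\sum_nm_nz^n=\sum_nb_nz^n=Z_0+\frac{Z_1\,I\,Z_2}{1-ZI}.$$
On $(0,z_*)$, both $ZI$ and $ZI_0$ increase continuously and strictly from $0$ to $\infty$. The radius of convergence of the displayed series is thus the unique $z_0\in(0,z_*)$ with $Z(z_0)I(z_0)=1$, which is equation (4). By Lemma 2, both weights equal $-\log z_0$. ∎
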